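# Delimiting Tangent Linearization in GyroSheaf: A Sharp Critical Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Peng, Li, Feng and Xia extend their index-theoretic criterion for oversmoothing to curved stalks by linearizing at harmonic states. Their model, GyroSheaf, has $n\times n$ matrix features. We determine how far from a harmonic state this linearization remains valid. On a ball of Thompson radius $r$, the worst ratio of the GyroSheaf Dirichlet energy to its tangent energy is, up to constants depending only on $r$,
$$n^{\alpha(r)},\qquad \alpha(r)=\max\Big\{0,\ \tfrac4\pi\arctan(\sinh r)-1\Big\}.$$
The two energies are comparable uniformly in $n$ if and only if $r\le\log(1+\sqrt2)$. The lower bound occurs on every graph with an edge, and also among sheaves that satisfy the index criterion. The tangent Laplacian at a non-harmonic state is less stable: it stays bounded only for $r=O(1/\log n)$. Finally, the supremum of the norm of the gyro-coboundary is exactly $n+\sqrt{n^2+1}$ for even $n$, whereas the Möbius difference always has norm below one.

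## 1 Introduction

Linear sheaf diffusion converges to the kernel of the sheaf Laplacian, and the Dirichlet energy measures how far a signal is from being harmonic [2, 3]. For nonlinear stalks this energy is no longer quadratic. Dong et al. [1] therefore pass to the tangent complex at a harmonic state and apply their index criterion there. They carry this out for GyroSheaf, which represents symmetric positive definite (SPD) features by symmetric contractions and compares two of them through
$$A\ominus B=(I-AB)^{-1/2}(A-B)(I-BA)^{-1/2}.\tag{1}$$
They also build a tangent complex at every other state, and expect the state-dependent construction to stay faithful under nonlinear distortion of the data [1, Section 5.2 and Appendix F].

These results are infinitesimal. To apply them to a signal that has not yet converged, one needs a neighborhood of the harmonic set on which the tangent Laplacian describes the true energy. The comparison should be uniform in the stalk size $n$, since larger stalks are how the model gains capacity. We find the largest radius for which such an extension of [1] is true.

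**Our approach.** We compare (1) with the classical Möbius difference, whose eigenvalues are invariants of the SPD geometry. The distortion between them is governed by $R=K^{1/2}(K^\top)^{-1/2}$, where $K=I-AB$. This matrix has its eigenvalues on the unit circle and its numerical range in a sector. The critical radius is reached when the half-angle of the sector is $\pi/4$.

The size of $R$ does not settle the problem, because (1) contains a cancellation. At the critical angle we use this cancellation to prove a bound with no logarithmic loss. Above the critical angle we break it by a rank-one perturbation that keeps the features in the same ball.

**Contributions.** (1) **A sharp critical radius.** Theorem 4 gives matching upper and lower bounds for the energy distortion at every radius, including the critical one. (2) **The size of the gyro-coboundary.** Theorem 5 determines it up to absolute constants at every distance, and exactly on the whole domain when $n$ is even. (3) **A second threshold for the tangent Laplacian.** Theorem 6 shows that its spectrum is uniformly bounded only within radius $O(1/\log n)$.

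## 2 Related Work

**Sheaf neural networks and curved stalks.** Sheaf networks were introduced in [2] and related to oversmoothing in [3]. Recent work studies their degenerations [5] and their use of holonomy [6], in both cases for linear stalks. SPDSheaf [4] has curved stalks but becomes linear in the logarithmic chart. Gyrocalculus on SPD matrices is developed in [7]. The closest work is [1], which introduces GyroSheaf and proves its tangent Hodge decomposition. We know of no earlier estimate for the range of validity of that linearization. The Möbius difference and the identities in Proposition 1 are classical [8, 9].

**Square roots of accretive operators.** Kato [11] proved that the powers $K^s$ and $(K^*)^s$ of a maximal accretive operator are comparable for $s<1/2$. Lions [12] and McIntosh [13] showed that this fails at $s=1/2$; see [14, 15] for recent accounts. This failure is what makes (1) large. Our use of a lacunary diagonal scaling together with a Hilbert-transform structure follows the idea of McIntosh's example. The triangular Toeplitz matrix with symbol $(1+z)/(1-z)$, used in Theorem 5, is the extremal matrix of Davies and Simon [16] for a resolvent inequality. Comparing the real and imaginary parts of a triangular operator through $\operatorname{tr}R^2$ and through determinants goes back to Gohberg, Krein and Matsaev [17]. None of these works treats (1), and we prove the estimates that we need.

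## 3 The GyroSheaf Framework on Graphs

**Preliminaries.** Throughout, $G=(V,E)$ is a finite simple graph with at least one edge and a fixed orientation. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\operatorname{Re}K=(K+K^*)/2$. Inner products are linear in the first argument, and matrix powers are principal. Let
$$\mathcal B_n=\{A\in\mathbb R^{n\times n}:A=A^\top,\ \|A\|<1\},\qquad S_A=(I-A^2)^{1/2}.$$
A point $A\in\mathcal B_n$ represents the SPD matrix $P_A=(I+A)(I-A)^{-1}$.

### 3.1 Dirichlet Energy and Tangent Energy

**Definition 1 (GyroSheaf [1]).** A gyro-sheaf of size $n$ assigns a matrix $O_{ve}\in O(n)$ to each incident pair $v\in e$. For a state $X\in\mathcal B_n^V$, put $X_{ve}=O_{ve}X_vO_{ve}^\top$. The coboundary on $e=(u,v)$ and the Dirichlet energy are
$$\delta(X)_e=X_{ve}\ominus X_{ue},\qquad \mathcal E(X)=\tfrac12\sum_e\|\delta(X)_e\|_F^2 .$$
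A state $f$ is *harmonic* if $\delta(f)=0$, that is, if $f_{ve}=f_{ue}=:f_e$ on every edge.

At a harmonic state the middle factor of (1) vanishes, so
$$d\delta_f(\xi)_e=S_{f_e}^{-1}(\xi_{ve}-\xi_{ue})S_{f_e}^{-1}.$$

**Definition 2 (Tangent energy).** The tangent energy at a harmonic state $f$ is
$$\mathcal E_f(X)=\tfrac12\|d\delta_f(X-f)\|^2=\tfrac12\sum_e\|S_{f_e}^{-1}(X_{ve}-X_{ue})S_{f_e}^{-1}\|_F^2 .$$
It is the energy of the tangent Laplacian $(d\delta_f)^*d\delta_f$ of [1], and the second-order Taylor polynomial of $\mathcal E$ at $f$.

### 3.2 Intrinsic Distance and the Möbius Difference

**Definition 3 (Thompson ball).** The Thompson distance [10] $d_T(A,B)$ is the least $s\ge0$ with $e^{-s}P_B\le P_A\le e^sP_B$. For a harmonic state $f$, let
$$\mathcal N_r(f)=\{X: d_T(X_v,f_v)\le r\text{ for all }v\in V\}.$$

**Proposition 1 (Möbius normal form; proof in Appendix B).** *Let $A,B\in\mathcal B_n$, $K=I-AB$ and $S=S_A$. The Möbius difference*
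$$M=M(A,B):=S^{-1}(A-B)K^{-1}S$$
*is symmetric. Its eigenvalues are $\tanh(\ell_j/2)$, where $e^{\ell_j}$ are the eigenvalues of $P_B^{-1}P_A$. In particular, $\|M\|=\tanh(d_T(A,B)/2)$. With $T=(I-AM)^{-1}$,*
$$K=STS,\qquad A-B=SMTS,\qquad I-B^2=ST^\top(I-M^2)TS.\tag{2}$$
*Conversely, for any $A,M\in\mathcal B_n$, the matrix $B=A-SMTS$ lies in $\mathcal B_n$ and has $M(A,B)=M$.*

## 4 A Critical Radius for Tangent Linearization

For $0<\mu<1$, put
$$\theta=\arcsin\mu,\qquad \gamma=2\theta/\pi .$$
Unless stated otherwise, $\lesssim$ and $\asymp$ hide positive constants that depend only on $\mu$.

### 4.1 The Energy of One Edge

**Proposition 2 (Edge estimate; proof in Appendices C.1–C.3).** *Suppose $\|M(A,B)\|\le\mu$, and let $m=\|M(A,B)\|_F^2$. Then*
$$m\ \lesssim\ \|A\ominus B\|_F^2\ \lesssim\ m\,(1+m)^{\max\{0,\,2\gamma-1\}}.$$

**Example 1 (No distortion).** If $A$ and $B$ commute, then $A\ominus B=M(A,B)$. Scalar and diagonal features therefore cannot reveal the growth in the next proposition.

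**Proposition 3 (Extremal pairs; proof in Appendices C.4–C.5).** *For every $n\ge1$ and $0<\mu<1$ there are $A,B\in\mathcal B_n$ with*
$$\|M(A,B)\|\le\mu,\qquad \|A\ominus B\|\ge \mu n^\gamma/150 .$$

### 4.2 From Edge Estimates to the Critical Radius

On $\mathcal N_r(f)$ the relevant value is $\mu=\tanh r$. Then $\gamma=\frac2\pi\arctan(\sinh r)$ and $\alpha(r)=\max\{0,2\gamma-1\}$. The equation $\gamma=1/2$ gives $\sinh r=1$, whose solution is
$$r_*=\log(1+\sqrt2).$$

**Theorem 4 (Critical radius; proof in Appendix C.6).** *For every $r>0$ there are constants $c_1(r),c_2(r)>0$ with the following properties.*

- ***(Comparison).** For every graph, every gyro-sheaf of size $n$, every harmonic state $f$ and every $X\in\mathcal N_r(f)$,*
$$c_1(r)\,\mathcal E_f(X)\le\mathcal E(X)\le c_2(r)\,n^{\alpha(r)}\,\mathcal E_f(X).$$
- ***(Sharpness).** On every graph and for every $n$, there are a gyro-sheaf of size $n$, a harmonic state $f$ and a state $X\in\mathcal N_r(f)$ with*
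$$\mathcal E(X)\ge c_1(r)\,n^{\alpha(r)}\,\mathcal E_f(X)>0 .$$

*Hence the two energies are comparable uniformly in $n$ if and only if $r\le r_*$.*

**Remark 1.** The two sides of the comparison have different uses. By the left inequality, a spectral gap of the tangent Laplacian gives a Poincaré inequality for the nonlinear energy at every radius. The right inequality says that states of low tangent energy also have low nonlinear energy. This direction is the one relevant to resistance against oversmoothing, and it is dimension-free exactly when each SPD feature is confined to within a factor $1+\sqrt2$ of its harmonic value in the Loewner order.

### 4.3 Case Study: Sheaves That Satisfy the Index Criterion

The criterion of [1] holds when the constant sheaf of rank $n$ embeds and the holonomy-fixed space is a proper subspace of the stalk of dimension greater than $n$. Assuming this does not enlarge the critical radius.

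Let $G$ be connected with a cycle, and let $n\ge3$. Take the example of Theorem 4 in size $n-1$, which has identity restriction maps. Append a zero row and column to all features. At one end of one cycle edge, change the restriction map to $\operatorname{diag}(I_{n-1},-1)$. Both energies and all distances are unchanged.

The holonomy-fixed space of the tangent sheaf is now $\operatorname{Sym}_{n-1}\oplus\,\mathbb R$. Its dimension $n(n-1)/2+1$ lies strictly between $n$ and $n(n+1)/2$, and any $n$-dimensional subspace of it embeds the constant sheaf. So the criterion holds, while the distortion is still of order $n^{\alpha(r)}$.

## 5 Generalization beyond the Energy

### 5.1 The Size of the Gyro-Coboundary

**Theorem 5 (Size of the coboundary; proof in Appendices D.1–D.2).**

*(a) With absolute constants, for all $n\ge1$ and $0<\mu<1$,*
$$\sup\{\|A\ominus B\|:\ \|M(A,B)\|\le\mu\}\ \asymp\ \mu\,n^{\frac2\pi\arcsin\mu}.$$

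*(b) For all $n\ge1$,*
$$n+\sqrt{n^2+(-1)^n}\ \le\ \sup_{A,B\in\mathcal B_n}\|A\ominus B\|\ \le\ n+\sqrt{n^2+1}.$$

For the size $n=15$ used in the untrained experiments of [1], the supremum lies between $29.96$ and $30.04$. For commuting features it equals $1$.

### 5.2 The Tangent Laplacian at Non-Harmonic States

With the Frobenius pairing on node variations, the tangent Laplacian is unbounded near $\partial\mathcal B_n$ even when $n=1$. We remove this coordinate effect by using the norm
$$\|\xi\|_A=\|S_A^{-1}\xi S_A^{-1}\|_F$$
at each node. This is half of the affine-invariant SPD norm. At a harmonic state, the tangent Laplacian then has eigenvalues at most $2d$, where $d$ is the maximum degree.

**Theorem 6 (Tangent spectrum; proof in Appendix D.3).** *Fix $G$, let $0<r\le r_*$, and put $\gamma=\frac2\pi\arctan(\sinh r)$. Let $\Lambda_n(r)$ be the supremum of the largest eigenvalue of $(d\delta_X)^*d\delta_X$ over gyro-sheaves of size $n$, harmonic states $f$ and $X\in\mathcal N_r(f)$. Then, with absolute constants,*
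$$n^{2\gamma}\ \lesssim\ \Lambda_n(r)\ \lesssim\ d\,n^{4\gamma}.$$
*In particular, for radii $r_n\le r_*$, the sequence $\Lambda_n(r_n)$ is bounded if and only if $r_n\log n$ is bounded.*

## 6 Conclusion

The tangent description of the GyroSheaf energy extends, uniformly in the graph and the stalk size, up to Thompson radius $\log(1+\sqrt2)$ and no further. Beyond that radius the loss is of order $n^{\alpha(r)}$, even under the index criterion. The loss comes from the particular formula (1). The proof of Theorem 4 shows that the Möbius difference gives an energy comparable to the same $\mathcal E_f$ at every fixed radius, uniformly in $n$.

## Appendix A. Limitations

All statements are worst-case, and we report no experiments. The extremal features lie near $\partial\mathcal B_n$ and represent very ill-conditioned SPD matrices. If feature norms are bounded by a fixed number below one, the distortion is bounded independently of $n$. For odd $n$, Theorem 5(b) leaves an additive gap of about $1/n$. Theorem 6 determines the threshold $1/\log n$ but not the exact growth exponent above it.

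## Appendix B. Details in Section 3

*Proof of Proposition 1.* We have $S^2=K-A(A-B)$ and $KA=AK^\top$. Thus $K^{-1}A$ is symmetric, and so is
$$SMS=(A-B)-(A-B)K^{-1}A(A-B).$$
Next, $K\pm(A-B)=(I\pm A)(I\mp B)$. Hence $(K-(A-B))^{-1}(K+(A-B))$ is similar to $P_B^{-1}P_A$. Since $M$ is similar to $K^{-1}(A-B)$, its eigenvalues are $\tanh(\ell_j/2)$.

The formula for $S^2$ gives $I-AM=SK^{-1}S$, which yields the first two identities in (2). The third follows from Hua's identity
$$I-B^2=K^\top S^{-2}K-(A-B)S^{-2}(A-B),$$
which holds by expansion for every symmetric $B$.

For the converse, $MT=T^\top M$ shows that $B$ is symmetric, and $I-AB=S(I+AMT)S=STS$. Hua's identity again gives (2). So $I-B^2>0$ and $M(A,B)=M$. ∎

## Appendix C. Details in Section 4

### C.1 A Common Frame, and the Lower Estimate in Proposition 2

**Lemma 7.** *Let $K$ be a complex matrix with $\operatorname{Re}K>0$. Put $Z=K^{1/2}$ and $R=Z^{-1}KZ^{-*}=ZZ^{-*}$. Then $\operatorname{Re}Z$, $\operatorname{Re}R$ and $\operatorname{Re}R^{-1}$ are positive definite, and all eigenvalues of $R$ have modulus one. In particular, $\operatorname{tr}\operatorname{Re}R^{\pm1}\le n$.*

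*Proof.* The spectrum of $Z$ lies in the open right half-plane, and
$$Z(Z+Z^*)+(Z+Z^*)Z^*=2\operatorname{Re}K+2ZZ^*>0.$$
Lyapunov's theorem gives $\operatorname{Re}Z>0$. If $Zx=\lambda Z^*x$ with $x\neq0$, then $\langle Zx,x\rangle=\lambda\overline{\langle Zx,x\rangle}$, so $|\lambda|=1$. Finally, $\operatorname{Re}R$ and $\operatorname{Re}R^{-1}$ are congruent to $\operatorname{Re}K$. ∎

Now assume $\|M\|\le\mu$. The numerical range of $T^{-1}=I-AM$ lies in the disc $|z-1|\le\mu$, hence in the sector $|\arg z|\le\theta$. The numerical ranges of $T$, $K$ and $R^{\pm1}$ lie in the same sector, by congruence and conjugation.

Write $\Delta=A\ominus B$ and $Y=Z^{-1}S$. From (2) and $ZA=AZ^\top$,
$$R=YTY^\top,\qquad A=Y(TA)Y^\top,\qquad \Delta=Y(MT)Y^\top .$$
Put $\Gamma=\operatorname{Re}R$ and $U=\Gamma^{-1/2}Y$. Define
$$I+i\Sigma=UTU^\top,\qquad \hat A=U(TA)U^\top,\qquad \hat\Delta=U(MT)U^\top .$$
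Then $\Sigma$ is Hermitian with purely imaginary entries, $\|\Sigma\|\le\tan\theta$, and
$$R=\Gamma^{1/2}(I+i\Sigma)\Gamma^{1/2},\qquad A=\Gamma^{1/2}\hat A\Gamma^{1/2},\qquad \Delta=\Gamma^{1/2}\hat\Delta\Gamma^{1/2}.\tag{3}$$

We have $U^\top U=(\operatorname{Re}T)^{-1}$ and $\operatorname{Re}T=T^\top(I-\operatorname{Re}(AM))T$. So $T^{\pm1}$ and $U^{\pm1}$ are bounded in terms of $\mu$. Using also $T-I=AMT$, we obtain
$$\|\hat A\|\lesssim1,\qquad \|\hat\Delta\|\lesssim\|M\|,\qquad \|\hat\Delta\|_F^2\asymp m,\qquad \|\Sigma\|_F^2\lesssim m.\tag{4}$$
These constants are absolute when $\mu\le1/\sqrt2$.

Work in a real orthonormal basis in which $\Gamma=\operatorname{diag}(g_j)$. In this basis $\Sigma_{jj}=0$. Set
$$\sigma_j=\big((\Sigma^2)_{jj}\big)^{1/2},\qquad \mathcal I=\{j:g_j>2\}.$$
Lemma 7 gives $\sum g_j\le n$ and $1=|\det R|=\det\Gamma\cdot\det(I+\Sigma^2)^{1/2}$. Therefore
$$\sum_j(g_j-1-\log g_j)\le-\sum_j\log g_j\le\tfrac12\|\Sigma\|_F^2\lesssim m.\tag{5}$$
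Every term on the left is nonnegative, and it is at least $g_j/7$ when $j\in\mathcal I$. Thus $\sum_{j\in\mathcal I}g_j\lesssim m$, and consequently
$$|\mathcal I|\lesssim m,\qquad -\sum_{j\notin\mathcal I}\log g_j\lesssim m.\tag{6}$$

*The lower estimate.* For small $\eta>0$, let $\nu=\#\{j:g_j<\eta\}$. By (5), $\nu\lesssim m/(\log(1/\eta)-1)$. Separating these $\nu$ rows and columns in (3) gives
$$\|\hat\Delta\|_F^2\le\eta^{-2}\|\Delta\|_F^2+2\nu\|\hat\Delta\|^2 .$$
By (4), we can choose $\eta=\eta(\mu)$ so that the last term is at most $\frac12\|\hat\Delta\|_F^2$. Hence $m\lesssim\|\Delta\|_F^2$. ∎

### C.2 The Upper Estimate for $\mu\le1/\sqrt2$

It suffices to treat $\mu=1/\sqrt2$, for which $\|\Sigma\|\le1$.

*Step 1: A trace inequality.* By Lemma 7 and (3),
$$n\ge\operatorname{tr}R^2=\sum_jg_j^2-\sum_{j,k}g_jg_k|\Sigma_{jk}|^2=\sum_jg_j^2(1-\sigma_j^2)+\tfrac12\|[\Gamma,\Sigma]\|_F^2 .$$
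For $j\notin\mathcal I$ we have $g_j^2(1-\sigma_j^2)\ge1+2\log g_j-4\sigma_j^2$. So (4) and (6) give
$$\sum_{j\in\mathcal I}g_j^2(1-\sigma_j^2)+\|[\Gamma,\Sigma]\|_F^2\lesssim m.\tag{7}$$

*Step 2: Cancellation at the edge of the sector.* Define the real matrix $F=\hat\Delta-\frac12\hat A(i\Sigma-I)$. We claim that
$$F^*F\lesssim I-\Sigma^2.\tag{8}$$
For $v\in\mathbb C^n$, put $u=U^\top v$, $x=Tu$ and $\omega=(1+i)/2$. Then $\langle(I+i\Sigma)v,v\rangle=|x|^2-\langle Ax,Mx\rangle$. Multiplying by $1+i$ and taking real parts gives
$$\eta^2:=\langle(I-\Sigma)v,v\rangle=|Mx-\omega Ax|^2+\big(\tfrac12|x|^2-|Mx|^2\big)+\tfrac12\big(|x|^2-|Ax|^2\big).$$
All three terms are nonnegative. Write $\approx$ for equality up to a vector of norm $O(\eta)$, with an absolute constant. Since $\frac12I-M^2$ and $I-A^2$ are positive semidefinite contractions,
$$Mx\approx\omega Ax,\qquad M^2x\approx\tfrac12x,\qquad A^2x\approx x.$$
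Using $1-\omega=\bar\omega=1/(2\omega)$, we obtain in turn
$$u=x-AMx\approx\bar\omega x,\qquad MAx\approx\bar\omega x,\qquad T^{-1}Ax\approx\omega Ax.$$
Hence $TAu\approx(\bar\omega/\omega)Ax=-iAx$, while $MTu=Mx\approx\omega Ax$. Applying $U$ gives $\hat\Delta v\approx\frac{i-1}2\hat Av$. Since $|(I-\Sigma)v|^2\le2\eta^2$, it follows that
$$|Fv|^2\lesssim\langle(I-\Sigma)v,v\rangle .$$
Complex conjugation gives the same bound with $I+\Sigma$. Split $v$ along the nonnegative and negative spectral subspaces of $\Sigma$, and apply one bound to each part. This yields $F^*F\lesssim I-|\Sigma|\le I-\Sigma^2$.

*Step 3: Summation.* By (3),
$$\Delta=\Gamma^{1/2}F\Gamma^{1/2}+\tfrac12A(i\Sigma-I)+\tfrac i2\Gamma^{1/2}\hat A\,[\Sigma,\Gamma^{1/2}].$$
When $g_j\le g_k$, this implies
$$|\Delta_{jk}|\le g_k|F_{jk}|+\big|(A(i\Sigma-I))_{jk}\big|+\big|(\hat A\,[\Sigma,\Gamma^{1/2}]\,\Gamma^{1/2})_{jk}\big|.$$
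Sum the squares over such pairs with $k\in\mathcal I$. The first term contributes $O(m)$ by (8) and (7). The second contributes $O(|\mathcal I|)=O(m)$, since its columns have bounded norm. The third contributes $O(\|[\Gamma,\Sigma]\|_F^2)=O(m)$, because $|\sqrt a-\sqrt b|\sqrt b\le|a-b|$.

As $\Delta$ is symmetric, only the entries with $j,k\notin\mathcal I$ remain. They contribute at most $4\|\hat\Delta\|_F^2\lesssim m$. ∎

### C.3 The Upper Estimate for $\mu>1/\sqrt2$

Put $p=1/\gamma\in(1,2)$. Since $g_jg_k\le(g_j^2+g_k^2)/2$,
$$\|\Delta\|_F^2\le\sum_jg_j^2(\hat\Delta^2)_{jj}\lesssim m+\sum_{j\in\mathcal I}g_j^2 .$$
It therefore suffices to prove $\sum_{j\in\mathcal I}g_j^2\lesssim m^{2/p}$. We may assume $\mathcal I\ne\emptyset$.

*Step 1: Reduction to scalars.* Let $\zeta_j=g_j(1+i\sigma_j)$, so that $0\le\arg\zeta_j\le\theta$. Let $\lambda_j$ be the eigenvalues of $R$. For $t>0$, the matrix $tI+R$ is similar to $tI+\Gamma(I+i\Sigma)$, whose $j$-th row has norm $|t+\zeta_j|$. Hadamard's inequality gives
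$$\prod_j|t+\lambda_j|\le\prod_j|t+\zeta_j| .$$
Also $\sum\operatorname{Re}\lambda_j=\sum\operatorname{Re}\zeta_j$. With $h(z)=\operatorname{Re}z-\log|1+z|$, we get
$$\sum_jh(\zeta_j/t)\le\sum_jh(\lambda_j/t)\le n\,h(1/t).$$
The last step holds because, for $|\lambda|=1$, the value $h(\lambda/t)$ increases with $\operatorname{Re}\lambda\in[0,1]$.

*Step 2: Removing the small eigenvalues.* The function $s\mapsto h(e^s/t)$ is convex, with derivative $1/(t(1+t))$ at zero. So for $j\notin\mathcal I$,
$$h(\zeta_j/t)=h(g_j/t)-\tfrac12\log\Big(1+\frac{g_j^2\sigma_j^2}{(t+g_j)^2}\Big)\ge h(1/t)+\frac{\log g_j-2\sigma_j^2}{t(1+t)}.$$
Moreover $h(1/t)\le1/(t(1+t))$. Together with Step 1, (4) and (6), this gives
$$\sum_{j\in\mathcal I}h(\zeta_j/t)\lesssim\frac m{t(1+t)}.$$
Define $h_L(\zeta)=\int_0^Lh(\zeta/t)\,t^{p-1}dt$. Since $1<p<2$, integration yields, uniformly in $L>0$,
$$\sum_{j\in\mathcal I}h_L(\zeta_j)\lesssim m.\tag{9}$$

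*Step 3: Positivity on the sector.* Scaling and analytic continuation give $h_\infty(\zeta)=c_p\operatorname{Re}\zeta^p$ for $\operatorname{Re}\zeta>0$, where $c_p=h_\infty(1)>0$. For the integral over $t>L$, use $h(z)=\frac12\operatorname{Re}z^2+O(|z|^3)$. If $\zeta=|\zeta|e^{i\psi}$ with $0\le\psi\le\theta$ and $|\zeta|\le\varepsilon L\le L/2$, then $\cos p\psi\ge0$ and
$$\frac{h_L(\zeta)}{|\zeta|^2L^{p-2}}\ge c_p\,\varepsilon^{p-2}\cos p\psi-\frac{\cos2\psi}{4-2p}-O(\varepsilon).$$
Fix $\theta'\in(\pi/4,\theta)$. On $[\theta',\theta]$, the quantity $-\cos2\psi$ has a positive lower bound. On $[0,\theta']$, so does $\cos p\psi$. Hence for a small $\varepsilon=\varepsilon(\mu)$, the right side is at least a positive constant on all of $[0,\theta]$.

Let $g=\max_jg_j$ and take $L=g/(\varepsilon\cos\theta)$. Then (9) gives
$$g^2\le\sum_{j\in\mathcal I}g_j^2\lesssim m\,g^{2-p}.$$
Thus $g\lesssim m^{1/p}$, and the sum is $\lesssim m^{2/p}$. This completes the proof of Proposition 2. ∎

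### C.4 Boundary Limits of the Coboundary

Let $J=\operatorname{diag}(1,-1,1,\dots)$.

**Lemma 8.** *Let $Y$ be real and lower triangular with positive diagonal. Suppose that $M_\circ=J-Y^\top JY$ has norm less than one. Then for small $\varepsilon>0$ there are $A_\varepsilon,B_\varepsilon\in\mathcal B_n$, with $A_\varepsilon$ independent of $Y$, such that as $\varepsilon\to0$,*
$$M(A_\varepsilon,B_\varepsilon)\to M_\circ,\qquad A_\varepsilon\ominus B_\varepsilon\to YM_\circ(I-JM_\circ)^{-1}Y^\top .$$

*Proof.* Put $S=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ and $A=J(I-S^2)^{1/2}$. Let $\Phi$ be the symmetric matrix with $\Phi_{jk}=\varepsilon^j(Y^{-1}J)_{jk}$ for $j\ge k$, and set $Z=\Phi A^{-1}$. Then
$$S^{-1}\Phi\to Y^{-1}J,\qquad S^{-1}Z\to Y^{-1},\qquad S^{-1/2}ZS^{-1/2}\to\operatorname{diag}(1/Y_{jj}).$$
By the last limit, $\operatorname{Re}Z>0$ for small $\varepsilon$. So $Z$ is the principal square root of $K:=Z^2$.

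Let $T=S^{-1}KS^{-1}$. The matrix $TA=(S^{-1}\Phi)A^{-1}(S^{-1}\Phi)^\top$ is symmetric and tends to $(Y^\top JY)^{-1}$. Therefore $M:=A^{-1}-(TA)^{-1}$ is symmetric, tends to $M_\circ$, and satisfies $T=(I-AM)^{-1}$. By Proposition 1, $B=A-SMTS$ lies in $\mathcal B_n$, with $M(A,B)=M$ and $I-AB=K$. Finally,
$$A\ominus B=(Z^{-1}S)\,MT\,(Z^{-1}S)^\top,\qquad Z^{-1}S\to Y.\qquad∎$$

**Lemma 9.** *Let $R$ be real and upper triangular with unit diagonal, with $\operatorname{Re}R>0$ and $JRJ=R^{-1}$. There are an invertible real $Y_0$ and a real skew-symmetric $\Omega$, with $J\Omega=-\Omega J$ and*
$$R=Y_0(I+\Omega)^{-1}Y_0^\top,$$
*that have the following property. Let $H>0$ commute with $J$, and let $H=C^\top C$ be its Cholesky factorization, with $C$ upper triangular. Put*
$$M_H=J-CJ(I+\Omega)C^\top,\qquad \Delta_H=R^\top JR-Y_0JHY_0^\top.\tag{10}$$
*If $\|M_H\|<1$, then $(M_H,\Delta_H)$ is a limit of pairs $(M(A_\varepsilon,B_\varepsilon),A_\varepsilon\ominus B_\varepsilon)$ as in Lemma 8.*

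*Proof.* Call $Y$ *adapted* if it is lower triangular with positive diagonal and $Y^\top R^{-1}=JY^\top J$. The matrix $Y_1=(R^{1/2})^\top$ is adapted, since $JR^{1/2}J=R^{-1/2}$. If $Y$ is adapted, then so is $YC^\top$ whenever $C$ is upper triangular, has positive diagonal and commutes with $J$.

For adapted $Y$, set
$$Q(Y)=Y^\top R^{-1}Y=JY^\top JY.$$
This matrix has positive definite real part and satisfies $JQ(Y)J=Q(Y)^\top$. Let $C_1$ be the unique upper triangular matrix with positive diagonal such that $C_1\operatorname{Re}Q(Y_1)\,C_1^\top=I$. By uniqueness it commutes with $J$. Then $Y_0=Y_1C_1^\top$ is adapted, and $Q(Y_0)=I+\Omega$ has the required form.

The Cholesky factor $C$ of $H$ also commutes with $J$. For $Y=Y_0C^\top$ and $Q=Q(Y)$, we have $J-Y^\top JY=J(I-Q)=M_H$. Adaptedness gives $YJY^{-1}=R^\top J$. So the limit in Lemma 8 is
$$YJ(Q^{-1}-I)Y^\top=YJY^{-1}R-YJY^\top=\Delta_H.\qquad∎$$

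### C.5 Proof of Proposition 3 (Extremal Pairs)

*Step 1: A Toeplitz matrix with slack in one direction.* Let $N$ be the upper shift matrix, and put
$$\varphi(z)=\Big(\frac{1+z}{1-z}\Big)^\gamma,\qquad \rho=\frac n{n+1},\qquad R=\varphi(\rho N).$$
Since $JNJ=-N$, we have $JRJ=R^{-1}$. Let $b=1-\mu^2$ and $\kappa_\pm=\mu\pm i\sqrt b$. As $|\arg\varphi|<\theta$, the functions $u_\pm=\operatorname{Re}(\kappa_\pm\varphi)$ are positive and harmonic in the unit disc. Harnack's inequality gives
$$u_\pm(\rho e^{-it})\ge u_\pm(\rho)\,\frac{(1-\rho^2)^2}{4|1-\rho^2e^{it}|^2}\ge a\,\frac{1-\rho^4}{|1-\rho^2e^{it}|^2},\qquad a:=\frac{\mu\varphi(\rho)(1-\rho^2)}8 .$$
For $x\in\mathbb C^n$, let $q(z)=\sum_jx_jz^{j-1}$. The last fraction multiplying $a$ is the Poisson kernel at $\rho^2$, and $|q|^2$ is subharmonic. Hence
$$\langle\operatorname{Re}(\kappa_\pm R)x,x\rangle=\int_0^{2\pi}u_\pm(\rho e^{-it})\,|q(e^{it})|^2\frac{dt}{2\pi}\ge a\,|q(\rho^2)|^2 .$$
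So the matrices $\operatorname{Re}(\kappa_\pm R)$ are positive definite, as is their sum $2\mu\operatorname{Re}R$. With $v=\sqrt a\,(1,\rho^2,\dots,\rho^{2n-2})^\top$, we have
$$\operatorname{Re}(\kappa_\pm R)\ge vv^\top,\qquad |v|^2\ge\frac{\mu(2n+1)^\gamma(1-\rho^{4n})}{16}\ge\frac{\mu n^\gamma}{18}.\tag{11}$$

*Step 2: Moving the slack into an eigenspace of $J$.* Take $Y_0$ and $\Omega$ from Lemma 9. Put $\Theta=-\Omega^2$ and $w_0=Y_0^{-1}v$. Then (11) becomes
$$w_0w_0^\top\le(\mu I\mp i\sqrt b\,\Omega)(I+\Theta)^{-1},$$
and both right sides are positive definite. In particular $W:=(\mu^2I-b\Theta)/\mu>0$. The two inequalities say that $w_0^\top(I+\Theta)(\mu I\mp i\sqrt b\,\Omega)^{-1}w_0\le1$. Adding them gives
$$w_0^\top(I+\Theta)W^{-1}w_0\le1 .$$
The matrix in this form is positive definite and commutes with $J$. So both vectors $\frac12(I\pm J)w_0$ satisfy the same bound. One of them, denoted $w$, has $|Y_0w|\ge|v|/2$. Write $Jw=\tau w$ with $\tau=\pm1$. From $W\le\mu I$ and $b(I+\Theta)=I-\mu W$, we get
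$$|w|^2\le\mu,\qquad w^\top W^{-1}w\le b+\mu|w|^2<b+|w|^2.\tag{12}$$

*Step 3: Two admissible choices of $H$.* Let $H_0=bI$ and $H_1=bI+ww^\top$. For the first choice,
$$M_0:=M_{H_0}=\mu^2J-bJ\Omega,\qquad \mu^2I-M_0^2=b\mu W>0 .$$
Thus $\|M_0\|<\mu$.

For the second choice, $H_1^{-1}=b^{-1}(I-\beta ww^\top)$ with $\beta=1/(b+|w|^2)$. For $s=\pm1$, (10) gives
$$b\,C^{-1}(\mu I+sM_{H_1})C^{-\top}=\mu I+sM_0-\beta(\mu+s\tau)\,ww^\top .$$
If $s=-\tau$, the right side is positive definite because $\mu<1$. If $s=\tau$, use $(\mu I+\tau M_0)^{-1}=(\mu I-\tau M_0)(b\mu W)^{-1}$ and $w^\top J\Omega W^{-1}w=0$. They give
$$\beta(1+\mu)\,w^\top(\mu I+\tau M_0)^{-1}w=\beta\,w^\top W^{-1}w<1$$
by (12). So the right side is again positive definite, and $\|M_{H_1}\|<\mu$.

*Step 4: Conclusion.* By (10) and (11),
$$\|\Delta_{H_0}-\Delta_{H_1}\|=|Y_0w|^2\ge\mu n^\gamma/72.\tag{13}$$
One of the two matrices therefore has norm at least $\mu n^\gamma/144$. Lemma 9 with small $\varepsilon$ gives the required pair. ∎

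### C.6 Proof of Theorem 4 (Critical Radius)

*Comparison.* Fix an edge $e=(u,v)$, and put $A=X_{ve}$ and $B=X_{ue}$. Both are within distance $r$ of $f_e$. Thus $d_T(A,B)\le2r$ and $\|M(A,B)\|\le\mu=\tanh r$.

The third identity of (2), applied to the pair $(f_e,A)$, shows that $S_{f_e}^{-1}S_A$ and its inverse are bounded in terms of $r$. The second identity, applied to $(A,B)$, then gives
$$\|S_{f_e}^{-1}(A-B)S_{f_e}^{-1}\|_F^2\asymp\|M(A,B)\|_F^2\le n.\tag{14}$$
Apply Proposition 2 and sum over the edges.

*Sharpness.* Take $A,B$ from Proposition 3, and use identity restriction maps. Let $f$ be the constant state that represents the geometric mean
$$P_B^{1/2}\big(P_B^{-1/2}P_AP_B^{-1/2}\big)^{1/2}P_B^{1/2}.$$
Its distance to each of $A$ and $B$ is $d_T(A,B)/2\le r$.

Averaging over all assignments of $A$ and $B$ to the vertices, we find one, $X$, in which at least $|E|/4$ edges have $A$ at the head and $B$ at the tail. Then $\mathcal E(X)\gtrsim|E|\,n^{2\gamma}$, while $0<\mathcal E_f(X)\lesssim|E|\,n$ by (14). This proves sharpness for $r>r_*$. For $r\le r_*$ it follows from the left inequality of the comparison. ∎

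## Appendix D. Details in Section 5

### D.1 Proof of Theorem 5(a)

We use an auxiliary estimate that follows from classical subordination.

**Lemma 10.** *In the setting of Appendix C.1, $\|\operatorname{Re}R^{\pm1}\|\le9n^\gamma$.*

*Proof.* Put $R$ in upper triangular form by a unitary change of basis. For a unit vector $x$, let $q(z)=\sum_{j\le k}R_{jk}\bar x_jx_kz^{k-j}$. On $|z|=1$, the values of $q$ lie in the numerical range of $R$. By convexity, $q$ maps the disc into $\{\operatorname{Re}z>0,\ |\arg z|\le\theta\}$. Also $|q(0)|\le1$ by Lemma 7.

The function $q^{1/\gamma}$ has nonnegative real part, so $|q(z)|\le\big(\frac{1+|z|}{1-|z|}\big)^\gamma$. Since $\deg q\le n-1$, the choice $\rho=n/(n+1)$ gives
$$|\langle Rx,x\rangle|=|q(1)|\le\rho^{1-n}\max_{|z|=\rho}|q(z)|\le e\,(2n+1)^\gamma\le9n^\gamma .$$
The same argument applies to $R^{-1}$. ∎

The lower bound in Theorem 5(a) is Proposition 3. For $\mu\le1/\sqrt2$, the upper bound follows from (3), (4) and Lemma 10. For larger $\mu$, expansion gives
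$$K+K^\top\mp(A-B+KA)=(I-A^2)+(I\mp A)(I\pm B)(I\mp A)>0 .$$
Congruence by $Z^{-1}$ turns this into $\pm(\Delta+A)\le2\Gamma$. Hence $\|\Delta\|\le19n^\gamma\le27\mu n^\gamma$. ∎

### D.2 Proof of Theorem 5(b)

*Lower bound.* Apply Lemma 9 to $R=(I+\rho N)(I-\rho N)^{-1}$ with $0<\rho<1$. For $H=cI$,
$$\|M_H\|^2=(1-c)^2+c^2\|\Omega\|^2,$$
which is less than one for small $c>0$. Letting $c\to0$ shows that $R^\top JR$ is a limit of values of $\ominus$.

Now let $\rho\to1$, and write $\mathbf 1$ for the all-ones vector. The limiting $R$ satisfies $R+R^\top=2\cdot\mathbf 1\mathbf 1^\top$ and $\mathbf 1^\top R^{-1}=\mathbf 1^\top J$. Therefore
$$R^\top JR=R^\top R^{-1}J=2\cdot\mathbf 1\mathbf 1^\top-J .$$
The largest eigenvalue $\lambda$ of this matrix solves $\lambda^2-2n\lambda-1+2\operatorname{tr}J=0$, and equals $n+\sqrt{n^2+(-1)^n}$.

*Upper bound.* Fix $B$ and the eigenvectors of $A$, and let the eigenvalues of $A$ range over the closed complex unit disc. Since $\|AB\|<1$, expression (1) is holomorphic in these variables. By the maximum principle, it suffices to treat unitary $A$. In that case $A-B=K^*A$ and $A(I-BA)^{-1/2}=K^{-1/2}A$. Hence
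$$A\ominus B=R^*R^{-1}A,$$
with $R$ as in Lemma 7.

Let $x=Rz$ be a unit vector, and put $y=R^*z$ and $s=|y|$. We must bound $s$. Set $\Gamma=\operatorname{Re}R$ and $\Gamma'=\operatorname{Re}R^{-1}$. Since $\Gamma'=R^{-*}\Gamma R^{-1}=R^{-1}\Gamma R^{-*}$,
$$\langle\Gamma'x,x\rangle=\langle\Gamma'y,y\rangle=\langle\Gamma z,z\rangle=:g>0 .$$
If $x$ and $y$ are parallel, this gives $s=1$. Otherwise, put
$$a=|\langle x,y\rangle|,\qquad w=\sqrt{s^2-a^2},\qquad q=1+s^2-2a .$$
Because $\|\Gamma\|\le\operatorname{tr}\Gamma\le n$,
$$q\le|x+y|^2=4|\Gamma z|^2\le4ng .$$
Next, compute the trace of the compression of $\Gamma'$ to $\operatorname{span}(x,y)$ in the basis $x,y$, whose Gram determinant is $w^2$. Since $|\langle\Gamma'x,y\rangle|\le g$,
$$n\ge\operatorname{tr}\Gamma'\ge\frac{g(1+s^2)-2ga}{w^2}=\frac{gq}{w^2}.$$
The two inequalities give $q\le2nw$. By Cauchy–Schwarz,
$$1+s^2\le2a+2nw\le2s\sqrt{1+n^2}.$$
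Therefore $s\le n+\sqrt{n^2+1}$. ∎

### D.3 Proof of Theorem 6 (Tangent Spectrum)

Here $\mu=\tanh r\le1/\sqrt2$, so all constants are absolute. A dot denotes a derivative along a curve of pairs $(A,B)$.

*Upper bound.* Write $Z=Z_1+iZ_2$ with $Z_1,Z_2$ Hermitian. We have $Z_1>0$ and $Z_1^2-Z_2^2=\operatorname{Re}K>0$. Operator monotonicity of the square root gives $Z_1\pm Z_2\ge0$. So for every matrix $\Phi$,
$$\operatorname{Re}\operatorname{tr}\big((Z\Phi)^*\Phi Z\big)=\tfrac12\sum_\pm\operatorname{tr}\big(\Phi^*(Z_1\pm Z_2)\Phi(Z_1\pm Z_2)\big)\ge0,$$
and therefore $\|\Phi Z\|_F\le\|Z\Phi+\Phi Z\|_F$. Take $\Phi=Z^{-1}\dot ZZ^{-1}$, and put $\Psi=Z^{-1}\dot Z$. Then
$$\|\Psi\|_F\le\|Z^{-1}\dot KZ^{-1}\|_F=\|Y(S^{-1}\dot KS^{-1})T^{-1}Y^{-1}\|_F .$$

Lemma 10 and $\operatorname{Re}R^{-1}=\Gamma^{-1/2}(I+\Sigma^2)^{-1}\Gamma^{-1/2}$ give $\|Y^{\pm1}\|^2\lesssim n^\gamma$. By (2), $I-B^2\lesssim S^2$, and $SBS^{-1}=A-S^2MT$ is bounded. Since $\dot K=-\dot AB-A\dot B$, both $S^{-1}\dot KS^{-1}$ and $S^{-1}(\dot A-\dot B)S^{-1}$ have Frobenius norm $\lesssim\|\dot A\|_A+\|\dot B\|_B$. Finally,
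$$\dot\Delta=YS^{-1}(\dot A-\dot B)S^{-1}Y^\top-\Psi\Delta-\Delta\Psi^\top,\qquad\|\Delta\|\lesssim n^\gamma .$$
Hence $\|\dot\Delta\|_F\lesssim n^{2\gamma}(\|\dot A\|_A+\|\dot B\|_B)$. Squaring and summing over the edges proves the upper bound.

*Lower bound.* Use $H_0$ and $H_1$ from Appendix C.5. Write the Cholesky factor of $H_1$ as $\sqrt b\,(I+C')$, so that
$$C'+C'^\top+C'^\top C'=ww^\top/b .$$
Since $H_1\ge bI$, the diagonal of $C'$ is nonnegative. Taking traces gives $\|C'\|_F^2\le|w|^2/b$. As $C'$ is triangular,
$$\|C'\|_F\le\|C'+C'^\top\|_F\le2|w|^2/b\le4\mu .$$
Also $\|\Omega\|\le1$, because $W>0$. So (10) gives $\|M_{H_1}-M_{H_0}\|_F\lesssim\mu$.

For small $\varepsilon$, Lemma 9 provides pairs $(A,B_0)$ and $(A,B_1)$ with the same $A$. Join their Möbius differences by a straight segment, and let $B=A-SMTS$ along it. On this path $\|M\|\le\mu$ and $\dot B=-ST^\top\dot MTS$. By (2),
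$$\|\dot B\|_B=\|(I-M^2)^{-1/2}\dot M(I-M^2)^{-1/2}\|_F\le2\|\dot M\|_F .$$
The path thus has length $\lesssim\mu$. By (13), $\Delta$ changes along it by $\gtrsim\mu n^\gamma$. So at some point $\|\dot\Delta\|_F\gtrsim n^\gamma\|\dot B\|_B>0$.

Use identity restriction maps. Place this $A$ at the head of one edge and this $B$ at all other vertices, and choose $f$ as in Appendix C.6. Varying only the tail of that edge gives $\Lambda_n(r)\gtrsim n^{2\gamma}$. The last assertion of the theorem follows because $\gamma\asymp r$ on $(0,r_*]$. ∎
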